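\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\e}{\mathfrak{e}}
\newcommand{\Havg}{\mathcal{H}_0^{\mathsf{avg}}}
\newcommand{\Hpw}{\mathcal{H}_0^{\mathsf{pw}}}
\newcommand{\Hstr}{\mathcal{H}_0^{\mathsf{str}}}

\title{\bf Combining Evidence Across Lagged Filtrations:\\ Landau's Constant and the Cost of Forecasting $h$ Steps Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing anytime-valid comparisons of $h$-step-ahead forecasters split the scores into $h$ interleaved subsequences, each with its own filtration, and average the resulting e-processes. This multiplies the effective variance by $h$. We show that splitting is unnecessary, and we identify what replaces the factor $h$. For any bounded adapted sequence of score differences, we prove an empirical Bernstein inequality around its lag-$h$ conditional means, in which the variance is measured after applying a linear filter. This gives an e-process and a confidence sequence for the average conditional score difference. Both are valid in the data filtration, without an adjuster and without stationarity. When the sample mean and autocovariances converge, their effective variance is the value $\Gamma_h$ of an explicit extremal problem. For uncorrelated scores with variance $\sigma^2$, we have $\Gamma_h=\sigma^2L_h^2$, where $L_h\sim(\log h)/\pi$ is Landau's constant from the theory of bounded analytic functions. For every absolutely summable autocorrelation sequence with positive spectral density, we give models in which no procedure improves on $\Gamma_h$, either in iterated-logarithm width or in weak-signal growth rate. For IID scores in $\{-1,1\}$ with mean $\mu\in(0,1/2]$, the best growth rate of a procedure that uses only the scores and is valid in every filtration has order $\mu^2/(\log^2(eh)+h\mu)$, compared with $\mu^2/h$ for splitting.
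\end{abstract}

\section{Introduction}\label{sec:intro}

How much harder is it to compare two forecasters when they predict $h$ steps ahead instead of one? Forecasts issued on consecutive days then refer to overlapping periods, and the errors in their scores are no longer martingale differences. The anytime-valid literature handles the overlap by splitting time into $h$ residue classes, called \emph{offsets}, and collecting evidence separately on each \citep{HZ22,AHZ23,CR24}. The result is $h$ e-processes in $h$ different filtrations. This is one of the motivating problems of \citet{CR26}, who lift each process to the data filtration with an adjuster and then take the average. They ask whether the structure of a specific problem can be used to do better.

The adjuster turns out to be the smaller of two losses. An average grows only as fast as its best term, and each term has seen a fraction $1/h$ of the data. This paper gives a procedure that pools all offsets, together with matching lower bounds. For uncorrelated scores and weak signals, the factor $h$ is replaced by the square of Landau's constant,
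\begin{equation}\label{eq:landau}
L_h=\sum_{k=0}^{h-1}\beta_k^2=\frac{\log h}{\pi}+O(1),\qquad \beta_k=4^{-k}\binom{2k}{k},
\end{equation}
and in the worst case no smaller factor is possible.

\subsection{Background: E-processes and lagged null hypotheses}

Fix an integer $h\ge1$ and a filtration $\bbF=(\F_t)_{t\ge0}$ with $\F_0$ trivial. Put $\F_t=\F_0$ for $t<0$, and write $\E_t$ for conditional expectation given $\F_t$. The \emph{score} $D_t\in[-1,1]$ is the loss of one forecaster minus that of another on the outcome revealed at time $t\geq 1$. It is $\F_t$-measurable, and we set $D_t=0$ for $t\le0$. The two forecasts were issued at time $t-h$, so the quantities of interest are
\[
\delta_t=\E_{t-h}[D_t],\qquad \Delta_t=\frac1t\sum_{i=1}^t\delta_i .
\]
We consider three null hypotheses. Each consists of all distributions under which the stated inequality holds almost surely for every $t\ge1$:
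\[
\Hstr:\ \delta_t\le0;\qquad
\Hpw:\ \sum_{i\le t,\ i\equiv t\ (\mathrm{mod}\ h)}\delta_i\le0;\qquad
\Havg:\ \Delta_t\le0 .
\]
They satisfy $\Hstr\subseteq\Hpw\subseteq\Havg$. The strong null $\Hstr$ is that of \citet{HZ22}. The period-wise null $\Hpw$ is that of \citet[Section 5.2]{CR26}, with time indexed by outcomes. Our main e-process is valid for the larger class $\Havg$, and our lower bounds on the effective variance hold already for $\Hpw$.

A \emph{test supermartingale} is a nonnegative supermartingale that starts at one. An \emph{e-process} for a null hypothesis is a nonnegative adapted process $(\e_t)$ with $\E_P[\e_\tau]\le1$ for each null distribution $P$ and each stopping time $\tau$; checking bounded $\tau$ suffices \citep[Lemma 6]{RRLK20}. We measure its power by its \emph{growth rate}, the limiting value of $t^{-1}\log\e_t$. A $(1-\alpha)$-\emph{confidence sequence} (CS) is an adapted sequence of intervals $C_t$ with $P(\Delta_t\in C_t\text{ for all }t\geq 1)\ge1-\alpha$.

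\subsection{A motivating example from two-step-ahead forecasting}\label{sec:example}

Suppose that the scores happen to be IID with variance $\sigma^2$ and a small mean $\mu>0$. At $h=1$, the best growth rate is about $\mu^2/(2\sigma^2)$. If each of $h$ e-processes is computed from its own offset, then their average, adjusted or not, has growth rate at most about $\mu^2/(2h\sigma^2)$; see Section~\ref{pf:strong}. We say that splitting has \emph{effective variance} $h\sigma^2$.

The classical test of \citet{DM95} uses the long-run variance, which here is $\sigma^2$. One might hope that an exact procedure could do the same. The next example shows that the long-run variance is the wrong quantity for $\Delta_t$.

\begin{example}[IID scores with dependent errors]\label{ex:allpass}
Let $h=2$, let $(Z_t)_{t\in\mathbb Z}$ be IID standard normal, and let $\F_t=\sigma(Z_s:s\le t)$ for $t\ge1$. Ignoring boundedness for this illustration, define
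\[
D_t=\tfrac12Z_t+\tfrac34Z_{t-1}-\tfrac38Z_{t-2}+\tfrac3{16}Z_{t-3}-\cdots .
\]
The weights are the Taylor coefficients of $(1+2z)/(2+z)$, which has modulus one on the unit circle. Hence the $D_t$ are exactly IID standard normal. However, $D_t-\delta_t=\frac12Z_t+\frac34Z_{t-1}$ for $t>2$. The sample mean $\bar D_t$ therefore satisfies
\[
\sqrt t\,(\bar D_t-\Delta_t)\Rightarrow\mathcal N\big(0,(5/4)^2\big).
\]
The usual $95\%$ interval for the unconditional mean covers $\Delta_t$ with limiting probability about $88\%$.
\end{example}

No diagnostic applied to the scores can detect this effect, because it is a property of the filtration. A valid procedure must guard against every filtration that is compatible with the scores. The factor $5/4$ is $L_2$, and we will see that the example is the worst case. Table~\ref{tab:landau} gives other values.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
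\toprule
Variance factor for splitting, $h$ & 1 & 2 & 3 & 7 & 24 & 168\\
Optimal variance factor, $L_h^2$ & 1 & 1.56 & 1.93 & 2.80 & 4.30 & 7.27\\
Ratio & 1 & 1.28 & 1.55 & 2.50 & 5.58 & 23.1\\
\bottomrule
\end{tabular}
\caption{The cost of the horizon $h$ for uncorrelated scores in the weak-signal limit. Optimality is in the worst-case sense of Theorem~\ref{thm:lower}.}
\label{tab:landau}
\end{table}

\subsection{Related work on forecast comparison and lagged dependence}

The closest work is that of \citet{HZ22}, \citet{AHZ23} and \citet{CR24,CR26}, all of which split by offset when $h>1$. For $h=1$, inference on average conditional scores goes back to \citet{LGS11}, and \citet{CR24} make it anytime-valid using the empirical Bernstein bound of \citet{HRMS21}. Multistep tests that pool the offsets, from \citet{HH80} and \citet{DM95} to \citet{CL26}, have asymptotic guarantees at a fixed sample size and concern different null hypotheses. \citet{RR26} determine optimal growth rates for IID nulls, a class that does not include the three above. To our knowledge, the optimal dependence on $h$ was not known.

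Splitting is also the standard route to concentration inequalities under finite-range dependence, where it produces the same factor $h$ \citep{J04}. Our inequality instead combines the martingale approximation of \citet{G69} with the exp-concavity of the squared loss, a familiar tool in online learning \citep{KW99}.

The extremal problem that emerges is classical \citep{L13,R20,D70}, and we claim no novelty for its solution. Landau's coefficients $\beta_k$ also appear in private continual counting \citep{FHU23}. Representations like that of Example~\ref{ex:allpass} are called nonfundamental in econometrics, where they describe agents who know more than the observer \citep{LR94}. Our contributions are the finite-sample inequality and the identification of this extremal value as the statistical cost of the lag.

\paragraph{Paper outline.}
Section~\ref{sec:filters} introduces filters and the variance $\Gamma_h$. Section~\ref{sec:main} states the inequality and derives an e-process and a CS from it. Section~\ref{sec:lower} shows that $\Gamma_h$ cannot be improved. Section~\ref{sec:cases} treats IID scores and the strong null, and Section~\ref{sec:discussion} discusses implications and limitations. All proofs are in the appendix.

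\section{Filtering a sequence of scores}\label{sec:filters}

\subsection{Filters and their companions}

We identify a power series with its coefficient sequence, and $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of that sequence. A \emph{filter} is a real polynomial $p$ with $p_0\ne0$. Its \emph{companion} is the unique polynomial $q$ of degree less than $h$ such that
\begin{equation}\label{eq:companion}
p(z)q(z)\equiv1+z+\dots+z^{h-1}\pmod{z^h}.
\end{equation}
Thus applying $p$ and then $q$ to the scores gives the sum of the last $h$ scores, plus older terms. Let $\hat m_t$ be the mean of $D_1,\dots,D_{t-h}$, with $\hat m_t=0$ for $t\le h$. Define
\begin{equation}\label{eq:UVc}
U_t=\sum_{k\geq 0}p_k(D_{t-k}-\hat m_t),\qquad
V^p_t=\|q\|_2^2\sum_{i=1}^tU_i^2,\qquad
c_p=2\sqrt h\,\|p\|_1\|q\|_2 .
\end{equation}
All three are computable from the scores. Young's inequality and \eqref{eq:companion} give $\|p\|_1\|q\|_2\ge\sqrt h$, so $c_p\ge2h$.

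Two filters deserve mention. The \emph{trivial filter} $p=1$ has $\|q\|_2^2=h$ and reproduces the variance of splitting. The \emph{Landau filter} $p(z)=\sum_{k<h}\beta_kz^k$ is the truncation of $(1-z)^{-1/2}$. It is its own companion, and $\|p\|_2^2=L_h$.

\subsection{The lagged variance}

We say that a path of scores \emph{has limits $(\mu,r)$} if $\bar D_t\to\mu$ and
\[
\frac1t\sum_{i=1}^t(D_i-\mu)(D_{i+j}-\mu)\to r_j\quad\text{for each }j\in\mathbb Z.
\]
Almost every path of a stationary ergodic sequence has limits. Define the \emph{lagged variance} by
\begin{equation}\label{eq:Gamma}
\Gamma_h(r)=\inf_p v_p(r),\qquad v_p(r)=\|q\|_2^2\sum_{j,k}p_jp_k\,r_{j-k},
\end{equation}
where the infimum is over filters. Call $r$ \emph{regular} if $\sum_j|r_j|<\infty$ and $\sum_jr_je^{ij\omega}>0$ for every $\omega$.

\begin{proposition}[Properties of the lagged variance]\label{prop:Gamma}
\leavevmode
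\begin{enumerate}[(a)]
\item $\Gamma_h(r)\le hr_0$.
\item If $r$ is regular, then $\Gamma_h(r)>0$ and
\begin{equation}\label{eq:dual}
\sqrt{\Gamma_h(r)}=\max\Big\{a_0+\dots+a_{h-1}:\ \sum_{k\ge0}a_ka_{k+j}=r_j\text{ for all }j\ge0\Big\},
\end{equation}
where $(a_k)_{k\ge0}$ ranges over absolutely summable real sequences.
\item If $r_0=\sigma^2$ and $r_j=0$ for $j\ne0$, then $\Gamma_h(r)=\sigma^2L_h^2$. The Landau filter attains this value, and it has $c_p\le3h\sqrt{L_h}$.
\item If $r$ is regular and fixed, then $\Gamma_h(r)/L_h^2\to\sum_jr_j$ as $h\to\infty$.
\item There is an absolute constant $C$ such that, for each $h$, some filter has both $\|p\|_2\|q\|_2\le C\log(eh)$ and $c_p\le Ch$.
\end{enumerate}
\end{proposition}

Parts (b) and (c) restate theorems of \citet{R20} and \citet{L13} in our notation. In \eqref{eq:dual}, each sequence $a$ is one way of generating the autocovariances $r$ from white noise. As in Example~\ref{ex:allpass}, the error $\bar D_t-\Delta_t$ then has standard deviation about $|a_0+\dots+a_{h-1}|/\sqrt t$. Part (b) therefore says that the best filter exactly matches the least favorable flow of information. Part (d) says that, at long horizons, $\Gamma_h$ is the long-run variance multiplied by about $(\log h)^2/\pi^2$.

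\section{Combining evidence across offsets via filtering}\label{sec:main}

\subsection{An empirical Bernstein inequality at lag $h$}

The following finite-sample result holds for every distribution and every filtration.

\begin{theorem}[Filtered empirical Bernstein inequality]\label{thm:eb}
Let $(D_t)$ be any adapted sequence in $[-1,1]$. For every filter $p$ and every $\gamma\in[0,1/c_p]$, the process
\begin{equation}\label{eq:eb}
\exp\Big\{\gamma(1-c_p\gamma)\sum_{i=1}^t(D_i-\delta_i)-\frac{\gamma^2}{2}V_t^p-c_p\gamma\Big\}
\end{equation}
is bounded above by a test supermartingale in $\bbF$. Consequently, for all $x,v>0$,
\begin{equation}\label{eq:freedman}
P\Big(\exists t:\ \sum_{i=1}^t(D_i-\delta_i)\ge x\ \text{ and }\ V^p_t\le v\Big)\le\sqrt e\,\exp\Big\{-\frac{x^2}{2(v+2c_px)}\Big\}.
\end{equation}
\end{theorem}

The proof, given in Section~\ref{pf:eb}, has three steps.
\begin{enumerate}[(a)]
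\item Up to boundary terms, $\sum_i(D_i-\delta_i)$ is a martingale. Its increment at time $s$ is the revision of the conditional expectation of $D_s+\dots+D_{s+h-1}$.
\item By \eqref{eq:companion}, this increment is a linear combination of the revisions for $U_s,\dots,U_{s+h-1}$. Jensen's inequality controls it by the change in the squares of their conditional expectations.
\item These conditional expectations are unknown, but the changes in their squares telescope. What remains is bounded by the observable $V_t^p$, up to a boundary term.
\end{enumerate}

\subsection{An e-process and a confidence sequence that adapt to the filter}

The best filter depends on the unknown autocovariances, so we mix over filters. Fix positive weights $w_p$, summing to one, on the filters with rational coefficients. These include the trivial and Landau filters. For $\gamma$ we use a mixing law of the type introduced by \citet{RS70}, namely the law $\Pi$ on $(0,1]$ with $\Pi((0,u])=1/\log(e+\log(1/u))$. Define
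\[
M_t(x)=\sum_pw_p\int_0^1\exp\Big\{\frac{u(1-u)}{c_p}\,x-\frac{u^2}{2c_p^2}V_t^p-u\Big\}\,\Pi(du).
\]
This function is continuous, strictly increasing and unbounded, and $M_t(0)\le1$. For $\alpha\in(0,1)$, set
\begin{equation}\label{eq:procedures}
\e_t=M_t(D_1+\dots+D_t),\qquad R_t=t^{-1}M_t^{-1}(2/\alpha).
\end{equation}
Write $\psi_t=\sqrt{2\log\log t/t}$.

\begin{theorem}[Filter-then-combine]\label{thm:upper}
\leavevmode
\begin{enumerate}[(a)]
\item $(\e_t)$ is an e-process in $\bbF$ for $\Havg$, and hence for $\Hpw$. The intervals $[\bar D_t-R_t,\bar D_t+R_t]$ form a $(1-\alpha)$-CS for $\Delta_t$ under every distribution.
\item On every path with limits $(\mu,r)$,
\[
\limsup_{t\to\infty}R_t/\psi_t\le\sqrt{\Gamma_h(r)}.
\]
\item On every path with limits $(\mu,r)$ and $\mu>0$,
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}\frac{\log\e_t}{t}\ge\sup_p\frac{\mu^2}{2\{v_p(r)+2c_p\mu\}}.
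\end{equation}
For fixed $h$ and $r$ with $\Gamma_h(r)>0$, the right side is $(1+o(1))\,\mu^2/(2\Gamma_h(r))$ as $\mu\downarrow0$.
\end{enumerate}
\end{theorem}

No sub-filtration is introduced, so nothing has to be lifted. Convergence of the sample moments is used only to describe power and plays no role in validity. By Proposition~\ref{prop:Gamma}(a), the effective variance never exceeds the value $hr_0$ associated with splitting.

\section{Characterizing the lagged variance as optimal}\label{sec:lower}

Linear filtering is one device among many, and our procedures ignore everything in $\bbF$ except the scores. The next theorem shows that neither restriction loses anything in the worst case. The competing procedures may use all of $\bbF$ and may be designed for the model at hand.

Let $r$ be regular, and let $a$ attain the maximum in \eqref{eq:dual}. After multiplying $r$ by a small positive constant, which leaves the autocorrelations unchanged, we may assume that $\|a\|_1\le1/2$. For $\theta\in(-1,1)$, let $Z_1,Z_2,\dots$ be IID in $\{-1,1\}$ with mean $\theta$ under $P_\theta$. In the filtration that they generate, consider
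\begin{equation}\label{eq:model}
D_t=\mu+\sum_{j=0}^{t-1}a_jZ_{t-j}.
\end{equation}
Under $P_\theta$, almost every path has limits $(\mu+\theta\sum_ja_j,\ (1-\theta^2)r)$. Any score in $[-1,1]$ arises in a forecasting problem: it is the difference between the squared errors of the constant forecasts $-1/4$ and $1/4$ for the outcome $D_t$.

\begin{theorem}[Optimality of $\Gamma_h$]\label{thm:lower}
Fix $h\ge1$ and a regular $r$, scaled as above.
\begin{enumerate}[(a)]
\item Let $\mu=0$ in \eqref{eq:model}, and let $(C_t)$ be a $(1-\alpha)$-CS for $\Delta_t$ under every $P_\theta$. Then, for Lebesgue-almost every $\theta$, with $P_\theta$-probability at least $1-\alpha$,
\[
\limsup_{t\to\infty}\frac{\mathrm{length}(C_t)}{2\psi_t}\ge\sqrt{\Gamma_h\big((1-\theta^2)r\big)}.
\]
\item Let $0<\mu<\sqrt{\Gamma_h(r)}$. There is a filtered space with a distribution $Q$, under which the scores almost surely have limits $(\mu,r)$, such that every e-process $(\e'_t)$ for $\Hpw$ on this space satisfies
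\[
\limsup_{t\to\infty}\frac{\log\e'_t}{t}\le-\frac12\log\Big(1-\frac{\mu^2}{\Gamma_h(r)}\Big)\qquad Q\text{-a.s.}
\]
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:upper}(b), including the constant. The bound in part (b) is $(1+o(1))\,\mu^2/(2\Gamma_h(r))$ as $\mu\downarrow0$, which matches Theorem~\ref{thm:upper}(c). Both parts rest on the same observation. For a given data path, changing $\theta$ by $\varepsilon$ moves $\Delta_t$ by about $\varepsilon\sqrt{\Gamma_h(r)}$, so inference on $\Delta_t$ is inference on the bias of a coin, magnified by that factor.

\section{Two cases in more detail}\label{sec:cases}

\subsection{IID scores with a given distribution}

For white-noise $r$, the scores in \eqref{eq:model} are asymptotically uncorrelated, but they need not be independent. We now show that the logarithmic cost persists for independent scores with any nondegenerate distribution.

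Call an e-process \emph{score-based} if it is a fixed function of $(D_1,\dots,D_t)$ at each time $t$ and is valid on every filtered space. This describes an evaluator who does not model what the forecasters know. The process in \eqref{eq:procedures} is score-based. For a law $\nu$ on $[-1,1]$, let $g_h(\nu)$ be the supremum of the numbers $g$ for which some score-based e-process $(\e_t')$ for $\Hpw$ has $\liminf_t t^{-1}\log\e'_t\ge g$ almost surely when the scores are IID with law $\nu$.

For nondegenerate $\nu$, let $\rho(\nu)\in(0,1]$ be the correlation between $Y$ and $\varphi(Y)$. Here $Y$ is standard normal and $\varphi$ is the nondecreasing function for which $\varphi(Y)\sim\nu$.

\begin{theorem}[Optimal growth against IID scores]\label{thm:iid}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\nu_\mu$ be laws on $[-1,1]$ with mean $\mu$ that converge weakly, as $\mu\downarrow0$, to a law $\nu_0$ with variance $\sigma^2>0$. Then
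\[
1\le\liminf_{\mu\downarrow0}\frac{g_h(\nu_\mu)}{\mu^2/(2\sigma^2L_h^2)}\le\limsup_{\mu\downarrow0}\frac{g_h(\nu_\mu)}{\mu^2/(2\sigma^2L_h^2)}\le\kappa_h(\nu_0),
\]
where $\kappa_h(\nu_0)\le\rho(\nu_0)^{-2}$ for every $h$, and $\kappa_h(\nu_0)\to1$ as $h\to\infty$.
\item There is an absolute constant $C$ such that, if $\nu$ is the law on $\{-1,1\}$ with mean $\mu\in(0,1/2]$, then for all $h\ge1$,
\[
\frac1C\cdot\frac{\mu^2}{\log^2(eh)+h\mu}\le g_h(\nu)\le C\cdot\frac{\mu^2}{\log^2(eh)+h\mu}.
\]
\end{enumerate}
The single e-process in \eqref{eq:procedures} achieves both lower bounds.
\end{theorem}

Part (b) involves no limit in $\mu$ or $h$. It shows that both terms in the denominator of \eqref{eq:rate} are needed. Its scores are the Brier score differences of the constant forecasts $1$ and $0$ for a binary outcome, so it applies within the setting of \citet{CR26}.

\subsection{The strong null}

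Is the logarithmic cost caused by the lag alone? It is not. Under $\Hstr$, the $h$ offsets can share a single bankroll, with each stake proportional to the wealth at the time the forecast was issued.

\begin{proposition}[No weak-signal cost under the strong null]\label{prop:strong}
For $\lambda\in[0,1/(4h)]$, let $W_t=1$ for $t\le0$ and $W_t=W_{t-1}+\lambda W_{t-h}D_t$ for $t\ge1$. Then $(W_t/2)$ is an e-process in $\bbF$ for $\Hstr$, and on every path
\begin{equation}\label{eq:HH}
\log W_t=\lambda\sum_{i\le t}D_i-\frac{\lambda^2}{2}\sum_{i,j\le t,\ |i-j|<h}D_iD_j+O(\lambda^3h^2t),
\end{equation}
with an absolute implied constant. For fixed $h$ and IID scores as in Theorem~\ref{thm:iid}(a), the uniform mixture of these processes over $\lambda$ has growth rate $(1+o(1))\,\mu^2/(2\sigma^2)$ as $\mu\downarrow0$. No score-based e-process for $\Hstr$ has a larger first-order rate.
\end{proposition}

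The double sum in \eqref{eq:HH} is, apart from centering and normalization, the variance estimate of \citet{HH80} and \citet{DM95}. So for IID scores the classical efficiency is attainable under the strong null, with exact anytime-validity. Landau's constant enters when the null constrains only averages of the $\delta_t$.

\section{Discussion}\label{sec:discussion}

\paragraph{What does this say about adjusters?}
\citet{CR26} prove that an increasing function of the running maximum must be an adjuster if it lifts every e-process. That theorem concerns arbitrary inputs, and our results do not conflict with it. The filtrations attached to the offsets are interleaved in a known way. Using this structure removes the adjuster and, for weak IID signals and $h>1$, increases the exponential growth rate itself.

\paragraph{When does the gain appear?}
The ratios in Table~\ref{tab:landau} are approached when $c_p\mu$ is small compared with $v_p(r)$, that is, when the forecasters are close and the comparison takes a long time. For the binary scores of Theorem~\ref{thm:iid}(b), the gain over splitting has order $\min\{h/\log^2(eh),\,1/\mu\}$. Strong positive autocorrelation across the horizon can reduce or remove the gain. We have not optimized the constant in $c_p$ or studied small-sample performance.

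\paragraph{What remains open?}
For fixed $h$ and a fixed law $\nu_0$, Theorem~\ref{thm:iid}(a) leaves a gap of at most $\rho(\nu_0)^{-2}$, which is $\pi/2$ for balanced binary scores. Closing it may require nonlinear filters. Our lower bounds also leave room for gains in particular models where the evaluator observes and exploits the forecasters' information. Finally, we have assumed bounded scores and a constant horizon.

\appendix
\section{Proofs and an additional lemma}

\subsection{Proof of Proposition~\ref{prop:Gamma}}

Part (a) follows from the trivial filter. Below, $n=h-1$, and $[z^n]F$ denotes the coefficient of $z^n$ in $F$. If $a$ is feasible in \eqref{eq:dual}, then $v_p(r)=\|q\|_2^2\|pa\|_2^2$. By \eqref{eq:companion} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:weak}
|a_0+\dots+a_n|=\big|[z^n](q\cdot pa)\big|\le\sqrt{v_p(r)}\quad\text{for every filter }p.
\end{equation}

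\paragraph{Part (b).}
Let $f(\omega)=\sum_jr_je^{ij\omega}$. By the Wiener--L\'evy theorem, the Fourier coefficients $l_j$ of $\log f$ are absolutely summable, and they are real because $f$ is even. Put $b(z)=\exp(l_0/2+\sum_{j\ge1}l_jz^j)$. Then $b$ and $1/b$ have absolutely summable real coefficients, and $|b|^2=f$ on the unit circle. Let $K$ be the truncation of $b/(1-z)$ to degree $n$, and note that $K(0)\ne0$.

We use the duality theorem for Hardy spaces \citep[Theorem 8.1, with kernel $z^{-h}K$]{D70}. It states that
\[
\max\big\{|[z^n](IK)|:\ \|I\|_{H^\infty}\le1\big\}=\min\big\{\|g\|_{H^1}:\ g\equiv K\ (\mathrm{mod}\ z^h)\big\},
\]
with both extrema attained. Call the common value $A$; it is positive because $g(0)=K(0)$. Take extremal $I$ and $g$ with $[z^n](IK)=A$. Replacing their coefficients by the real parts preserves extremality, so we may assume that the coefficients are real.

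Since $[z^n](Ig)=A=\|g\|_{H^1}$, we have $z^{-n}Ig=|g|$ almost everywhere on the circle. A nonzero $H^1$ function is nonzero almost everywhere there, so $I$ is inner. The function $z^{-n}Ig$ is real and has no Fourier coefficients below $-n$, so it has none above $n$. Hence $Ig$ is a polynomial, and its inner divisor $I$ is a finite Blaschke product. Therefore $a=bI$ is feasible in \eqref{eq:dual}, and $a_0+\dots+a_n=[z^n](IK)=A$.

By \eqref{eq:weak}, it remains to show that $\Gamma_h(r)\le A^2$. Let $g_2$ be the square root of the outer factor of $g$, normalized by $g_2(0)>0$, and let $g_1=g/g_2$. Both have real coefficients, and $\|g_1\|_2^2=\|g_2\|_2^2=A$. For $m\ge n$, let $p^{(m)}$ be the Taylor polynomial of $g_2/b\in H^2$ of degree $m$. Modulo $z^h$ we have $p^{(m)}g_1\equiv g/b\equiv1/(1-z)$. So the companion of $p^{(m)}$ is a truncation of $g_1$, and
\[
v_{p^{(m)}}(r)\le\|g_1\|_2^2\,\|p^{(m)}b\|_2^2\to A^2\quad\text{as }m\to\infty.
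\]

\paragraph{Part (c).}
The Landau filter has $v_p(r)=\sigma^2L_h^2$. Its coefficients are positive and strictly decreasing, so it has no zero in the closed unit disc, by the Enestr\"om--Kakeya theorem. Thus
\begin{equation}\label{eq:blaschke}
I^{(h)}(z)=z^np(1/z)/p(z)
\end{equation}
is a finite Blaschke product. Its first $h$ coefficients sum to $[z^n](I^{(h)}p^2)=\|p\|_2^2=L_h$. Applying \eqref{eq:weak} to $a=\sigma I^{(h)}$ gives $\Gamma_h(r)\ge\sigma^2L_h^2$. Finally, $\|p\|_1=2h\beta_h\le2\sqrt{h/\pi}$, which gives the bound on $c_p$.

\paragraph{Part (d).}
For the Landau filter, $\|(1-z)p\|_2\le2$, and so $\|(1-z^j)p\|_2\le2j$ for $j\ge0$. Hence
\[
\sum_kp_kp_{k+j}=L_h-\tfrac12\|(1-z^j)p\|_2^2
\]
lies between $\max\{0,L_h-2j^2\}$ and $L_h$. Dominated convergence gives $v_p(r)/L_h^2\to\sum_jr_j$.

Conversely, take $a=bI^{(h)}$, and let $s_m$ be the sum of the first $m$ coefficients of $I^{(h)}$. Then $a_0+\dots+a_n=\sum_{k<h}b_ks_{h-k}$. For $m\le h$, \eqref{eq:weak} at horizon $m$ gives $|s_m|\le L_m\le L_h$. Also $|s_{h-k}-L_h|\le k$, because each coefficient of $I^{(h)}$ has modulus at most one. Dominated convergence gives $(a_0+\dots+a_n)/L_h\to b(1)$. Since $b(1)^2=\sum_jr_j$, the claim follows from \eqref{eq:weak}.

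\paragraph{Part (e).}
The trivial filter handles any bounded range of $h$. So let $\ell=\log(eh)$ and assume that $\varepsilon=\ell^2/h<1$. Let $p$ and $q$ be the truncations to degree $n$ of
\[
F(z)=(1-z)^{-1/4}(1-(1-\varepsilon)z)^{-1/4},\qquad G(z)=(1-z)^{-3/4}(1-(1-\varepsilon)z)^{1/4}.
\]
Since $FG=1/(1-z)$, the polynomial $q$ is the companion of $p$. The coefficients of $F$ lie between $0$ and those of $(1-z)^{-1/2}$, so $\|p\|_2^2\le L_h$. Put $\varrho=1-1/h$, so that $\varrho^k\ge1/e$ for $k\le n$. Then
\[
\|p\|_1\le eF(\varrho)\le e(h/\varepsilon)^{1/4}=e\sqrt{h/\ell}.
\]
For $z=\varrho e^{i\omega}$ with $|\omega|\le\pi$, the quantity $|1-z|$ has order $1/h+|\omega|$, and $|G(z)|^2\le|1-z|^{-1}+\sqrt\varepsilon\,|1-z|^{-3/2}$. Parseval's identity on this circle gives $\|q\|_2^2=O(\ell+\sqrt{\varepsilon h})=O(\ell)$. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:eb}}\label{pf:eb}

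Write $c=c_p$ and $\lambda=\gamma(1-c\gamma)\ge0$. Regard $\bar q=q/\|q\|_2$ as a unit vector in $\mathbb R^h$, and define
\[
\Psi(u)=\lambda\langle\bar q,u\rangle-\tfrac12\gamma^2\|u\|_2^2 .
\]
On the ball $\|u\|_2\le c$ we have $\|\nabla\Psi\|_2\le\lambda+\gamma^2c=\gamma$. The Hessian of $e^\Psi$ is $e^\Psi(\nabla\Psi\nabla\Psi^\top-\gamma^2\mathrm{Id})$, so $e^\Psi$ is concave on this ball.

For $s\ge1$, let $u_s=\|q\|_2\,(U_{s+h-1},U_{s+h-2},\dots,U_s)$. Since $|U_i|\le2\|p\|_1$, the vector $u_s$ and all its conditional expectations lie in the ball. By Jensen's inequality, $\E_{s-1}[e^{\Psi(\E_su_s)}]\le e^{\Psi(\E_{s-1}u_s)}$. Hence
\[
N_t=\prod_{s=1}^t\exp\{\Psi(\E_su_s)-\Psi(\E_{s-1}u_s)\}
\]
is a test supermartingale. It dominates \eqref{eq:eb} at $t=0$. For $t\geq 1$, we bound the linear and quadratic parts of $\log N_t$ separately.

By \eqref{eq:companion} and \eqref{eq:UVc},
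\[
\langle\bar q,u_s\rangle=\sum_{k\ge0}(pq)_kD_{s+h-1-k}-p(1)\sum_{j<h}q_j\hat m_{s+h-1-j}=\sum_{i=s}^{s+h-1}D_i+\xi_s,
\]
where $\xi_s$ is $\F_{s-1}$-measurable because each $\hat m_i$ is $\F_{i-h}$-measurable. A given index $i\le t+h-1$ occurs for those $s$ with $\max\{1,i-h+1\}\le s\le\min\{i,t\}$. Telescoping over this range gives
\[
\sum_{s=1}^t(\E_s-\E_{s-1})\langle\bar q,u_s\rangle=\sum_{i=1}^{t+h-1}\big(\E_{i\wedge t}D_i-\delta_i\big)\ge\sum_{i=1}^t(D_i-\delta_i)-2h .
\]
The same telescoping gives
\[
\sum_{s=1}^t\big(\|\E_su_s\|_2^2-\|\E_{s-1}u_s\|_2^2\big)=\|q\|_2^2\sum_{i=1}^{t+h-1}\big\{(\E_{i\wedge t}U_i)^2-(\E_{i-h}U_i)^2\big\}\le V_t^p+c^2 .
\]
Since $2h\le c$, the boundary terms satisfy
\[
2h\lambda+\tfrac12\gamma^2c^2\le c\gamma(1-c\gamma)+\tfrac12c^2\gamma^2\le c\gamma.
\]
Therefore $N_t$ dominates \eqref{eq:eb}.

For \eqref{eq:freedman}, take $\gamma=x/(v+2cx)$, so that $c\gamma\le1/2$. On the event in question, the exponent in \eqref{eq:eb} reaches $x^2/(2(v+2cx))-1/2$ at some time. Ville's inequality completes the proof. \qed

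\subsection{Proof of Theorem~\ref{thm:upper}}

(a) Apply Theorem~\ref{thm:eb} with $\gamma=u/c_p$ and mix the resulting supermartingales over $p$ and $u$. This shows that $M_t(t(\bar D_t-\Delta_t))$ is dominated by a test supermartingale. Under $\Havg$, monotonicity gives $\e_t\le M_t(t(\bar D_t-\Delta_t))$, so $(\e_t)$ is an e-process. Under any distribution, Ville's inequality gives $P(\exists t:\bar D_t-\Delta_t\ge R_t)\le\alpha/2$. Replacing $D$ by $-D$ leaves each $V_t^p$ unchanged and gives the other side.

(b) On a path with limits $(\mu,r)$, we have $\hat m_t\to\mu$, and hence $V^p_t/t\to v_p(r)$ for every filter. Both $v_p(r)$ and $c_p$ are continuous in the coefficients of $p$. So the extrema in \eqref{eq:Gamma} and \eqref{eq:rate} may be taken over rational filters.

Fix a rational $p$, a number $v>v_p(r)$, and $\varepsilon>0$. Put $\gamma_t=\psi_t/\sqrt v$ and $x_t=(1+\varepsilon)\sqrt v\,t\psi_t$. Uniformly for $u/c_p\in[\gamma_t,(1+\varepsilon)\gamma_t]$, the exponent in the $p$th term of $M_t(x_t)$ is at least $(1+2\varepsilon-o(1))\log\log t$. The $\Pi$-mass of this range of $u$ is $(\log t)^{-1-o(1)}$. Thus $M_t(x_t)\to\infty$, and $R_t\le(1+\varepsilon)\sqrt v\,\psi_t$ for large $t$. Now let $\varepsilon\downarrow0$ and $v\downarrow v_p(r)$, and take the infimum over $p$.

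(c) Since $\Pi$ has a positive density on $(0,1)$, for each rational $p$ and $\gamma\in(0,1/c_p)$,
\[
\liminf_{t\to\infty}t^{-1}\log\e_t\ge\gamma(1-c_p\gamma)\mu-\tfrac12\gamma^2v_p(r).
\]
Choosing $\gamma=\mu/(v_p(r)+2c_p\mu)$ gives \eqref{eq:rate}. The last claim holds because $\inf_p\{v_p(r)+2c_p\mu\}$ decreases to $\Gamma_h(r)$ as $\mu\downarrow0$. \qed

\subsection{Repairing a distribution so that it satisfies the null}

The null $\Hpw$ imposes a constraint at every time and on almost every path. The next lemma shows that, to bound a growth rate, it suffices to meet the constraint at large times and on paths typical of the alternative.

Let $(D_t^\circ)$ be an adapted sequence in $[-1,1]$ on a space with filtration $(\F_t^\circ)$. Let $Q$ and $P'$ be distributions that are equivalent on each $\F_t^\circ$. Write $\Lambda_t$ for the density of $Q$ with respect to $P'$ on $\F_t^\circ$, and let $\delta_t^\circ=\E_{P'}[D_t^\circ\mid\F^\circ_{t-h}]$.

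The \emph{extended space} has additional coordinates $B_t\in\{0,1\}$ and the filtration $\F_t=\F_t^\circ\vee\sigma(B_1,\dots,B_t)$. Its scores are $D_t=D_t^\circ$ if $B_t=0$ and $D_t=-1$ if $B_t=1$. We extend $Q$ by setting every $B_t$ to zero.

\begin{lemma}[Repair lemma]\label{lem:repair}
Let $T_t=\sum_{i\le t,\ i\equiv t\ (\mathrm{mod}\ h)}\delta_i^\circ$. Suppose that, $Q$-almost surely, $T_t\le0$ for all large $t$ and $t^{-1}\log\Lambda_t\to g$. Then every e-process $(\e_t')$ for $\Hpw$ on the extended space satisfies $\limsup_tt^{-1}\log\e_t'\le g$, $Q$-almost surely.
\end{lemma}

\begin{proof}
Let $\chi_t=\mathbf 1\{T_t>0\}$, which is $\F^\circ_{t-h}$-measurable. Define $P$ by drawing the original coordinates from $P'$ and then drawing the $B_t$ independently with means $\chi_t/2$. The conditional law of $B_1,\dots,B_t$ depends on the original coordinates only through $\F^\circ_{t-h}$. Hence, under $P$,
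\[
\delta_t=\delta_t^\circ\ \text{ if }\chi_t=0,\qquad\delta_t=(\delta_t^\circ-1)/2\le\min\{\delta_t^\circ,0\}\ \text{ if }\chi_t=1 .
\]
Consider the sum of the $\delta_i$ along the offset of $t$, up to time $t$. If $\chi_t=0$, it is at most $T_t\le0$. If $\chi_t=1$, it is at most its value at time $t-h$. By induction it is never positive, so $P\in\Hpw$.

Let $k_t=\chi_1+\dots+\chi_t$. Restricting to the event $B_1=\dots=B_t=0$ gives
\[
1\ge\E_P[\e_t']\ge\E_Q\big[\e_t'\,2^{-k_t}/\Lambda_t\big].
\]
By Markov's inequality and the Borel--Cantelli lemma, $Q$-almost surely $\e_t'\le t^22^{k_t}\Lambda_t$ for all large $t$. By assumption, $k_t$ is $Q$-almost surely bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $A=a_0+\dots+a_{h-1}=\sqrt{\Gamma_h(r)}\le1/2$. In the model \eqref{eq:model}, under $P_\theta$,
\begin{equation}\label{eq:deltamodel}
\delta_t=\mu+\theta\sum_{j<t\wedge h}a_j+\sum_{h\le j<t}a_jZ_{t-j}.
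\end{equation}

\paragraph{Part (a).}
By \eqref{eq:deltamodel}, $\Delta_t=\theta A_t+J_t$, where the constants $A_t$ tend to $A$ and the statistic $J_t$ does not involve $\theta$. For large $t$, let $C_t'=(C_t-J_t)/A_t$. Then $\Delta_t\in C_t$ if and only if $\theta\in C_t'$. What remains is an iterated-logarithm lower bound for the bias of a coin. Bounds of this type go back to \citet{F64}; we prove the version with the constant that we need.

Let $\mathbb P$ be the joint law obtained by drawing $\theta$ uniformly from $(-1,1)$, and put $\varsigma=\sqrt{1-\theta^2}$. For $\varepsilon\in(0,1)$, define
\[
\mathcal N_\varepsilon=\{\theta\in C_t'\text{ and }\mathrm{length}(C_t')\le2(\varsigma-3\varepsilon)\psi_t\text{ for all large }t\}.
\]
We have $\sqrt{\Gamma_h(\varsigma^2r)}=\varsigma A$. So by Fubini's theorem, it suffices to show that $\mathbb P(\mathcal N_\varepsilon)=0$ for each rational $\varepsilon$. Let $t_j=\lceil\exp(j^{1+\varepsilon})\rceil$, and for large $j$ define
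\begin{align*}
\mathcal A_j&=\{\mathrm{dist}(\theta,C'_{t_j})>\varepsilon\psi_{t_j}\},\\
\mathcal B_j&=\{\mathrm{dist}(\bar Z_{t_{j+1}},C'_{t_j})>\varepsilon\psi_{t_j}/2\},\\
\mathcal E_j&=\{|\bar Z_{t_{j+1}}-\theta|>\varepsilon\psi_{t_j}/2\}.
\end{align*}
Then $\mathcal A_j\subseteq\mathcal B_j\cup\mathcal E_j$ and $\mathcal B_j\in\F_{t_{j+1}}$. Since $t_{j+1}/t_j\to\infty$, Hoeffding's inequality gives $\sum_j\mathbb P(\mathcal E_j)<\infty$. Thus, almost surely, only finitely many $\mathcal E_j$ occur and $\sum_j\mathbb P(\mathcal E_j\mid\F_{t_j})<\infty$.

The posterior density of $\theta$ at $y$ is proportional to $\exp\{-t\,\mathrm{kl}(\bar Z_t,y)\}$, where $\mathrm{kl}$ is the Kullback--Leibler divergence between the laws on $\{-1,1\}$ with the given means. By Pinsker's inequality, the normalizing integral is at most $\sqrt{2\pi/t}$.

Fix an outcome in $\mathcal N_\varepsilon$ with $\bar Z_t\to\theta$; then $3\varepsilon\le\varsigma\le1$. By Taylor expansion, the posterior density on the window $|y-\bar Z_t|\le(\varsigma-\varepsilon)\psi_t$ is at least
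\[
\sqrt{t/(2\pi)}\,(\log t)^{-(1-\varepsilon/\varsigma)^2-o(1)}.
\]
For large $t$, the $\varepsilon\psi_t$-neighborhood of $C_t'$ has length at most $2(\varsigma-2\varepsilon)\psi_t$. It therefore misses a subset of the window of measure at least $2\varepsilon\psi_t$. As $(1-\varepsilon/\varsigma)^2<1-\varepsilon$ and $\psi_t\sqrt t\to\infty$, we obtain $\mathbb P(\mathcal A_j\mid\F_{t_j})\ge(\log t_j)^{-(1-\varepsilon)}$ for large $j$. This bound has order $j^{-(1-\varepsilon^2)}$ and is not summable.

Hence $\sum_j\mathbb P(\mathcal B_j\mid\F_{t_j})=\infty$ almost surely on $\mathcal N_\varepsilon$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $\mathcal B_j$ occur there. But $\mathcal B_j\setminus\mathcal E_j$ implies $\theta\notin C'_{t_j}$, which happens only finitely often on $\mathcal N_\varepsilon$. So $\mathbb P(\mathcal N_\varepsilon)=0$.

\paragraph{Part (b).}
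Let $D_t^\circ$ be given by \eqref{eq:model}; it lies in $[-1,1]$ because $\mu<A\le1/2$. Take $Q=P_0$ and $P'=P_{-\theta}$, with $\mu/A<\theta<1$. By \eqref{eq:deltamodel}, the strong law of large numbers and the summability of $a$, the average of $\delta_t^\circ$ along each offset tends to $\mu-\theta A<0$, $Q$-almost surely. Also $t^{-1}\log\Lambda_t\to-\frac12\log(1-\theta^2)$. Apply Lemma~\ref{lem:repair}. Neither the extended space nor $Q$ depends on $\theta$, so we may let $\theta\downarrow\mu/A$ along a sequence. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}

The lower bounds on $g_h$ follow from \eqref{eq:rate}, using the filter of Proposition~\ref{prop:Gamma}(c) for part (a) and that of Proposition~\ref{prop:Gamma}(e) for part (b). For the upper bounds, we realize IID scores in an unfavorable filtration.

\paragraph{A block construction.}
Fix a law $\nu$ and a block length $d\le h$, and put $m=\lfloor h/d\rfloor$. Let $I=I^{(m)}$ be the Blaschke product \eqref{eq:blaschke} for horizon $m$, and let $s_k$ be the sum of its first $k$ coefficients. Then $s_m=L_m$ and $s_{m+1}\ge L_m-1$. Put $A=L_m$ if $d$ divides $h$, and $A=L_m-1$ otherwise. Assume that $A>0$.

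Let $Y$ be standard normal, and let $\varphi$ be the nondecreasing function for which $\varphi(Y)$ has the $d$-fold convolution law $\nu^{*d}$. We claim that
\begin{equation}\label{eq:block}
g_h(\nu)\le\frac{x^2}{2dA^2}\quad\text{whenever }x>0\text{ and }\E[\varphi(Y-x)]<0 .
\end{equation}

Under $Q$, let $(Z_n)_{n\in\mathbb Z}$ be IID standard normal, and put $Y_n=\sum_{j\ge0}I_jZ_{n-j}$. Since $|I|=1$ on the unit circle, the $Y_n$ are IID standard normal. Given $Z$, draw the blocks $(D^\circ_{(n-1)d+1},\dots,D^\circ_{nd})$, $n\geq 1$, independently, the $n$th from the conditional law of $\nu^{\otimes d}$ given that its sum is $\varphi(Y_n)$. Then the $D_t^\circ$ are IID with law $\nu$. By exchangeability, each score in block $n$ has conditional mean $\varphi(Y_n)/d$ given $Z$.

For $t\ge1$, let $\F_t^\circ$ be generated by the variables $Z_n$ and the blocks with index $n\le\lceil t/d\rceil$. Define $P'$ like $Q$, except that $Z_n$ has mean $-\theta$ for $n\ge1$, where $\theta=x/A$. Then $\log\Lambda_t=\sum_{n=1}^{\lceil t/d\rceil}(\theta Z_n+\theta^2/2)$, so $t^{-1}\log\Lambda_t\to\theta^2/(2d)$ under $Q$.

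For $t>h$, put $n=\lceil t/d\rceil$ and $k=n-\lceil(t-h)/d\rceil$. Then $k\in\{m,m+1\}$, with $k=m$ if $d$ divides $h$, so $s_k\ge A$. We have
\[
\delta_t^\circ=\frac1d\,\E_\zeta\Big[\varphi\Big(\zeta-\theta s_k+\sum_{j\ge k}I_jZ_{n-j}\Big)\Big],\qquad\zeta\sim\mathcal N\Big(0,\sum_{j<k}I_j^2\Big),
\]
where only $\zeta$ is integrated out. Its $Q$-mean is $\E[\varphi(Y-\theta s_k)]/d\le\E[\varphi(Y-x)]/d<0$. Along each residue class modulo $hd$, the sequence $(\delta_t^\circ)_{t>h}$ is bounded, stationary and ergodic under $Q$. Hence its partial sums along each offset tend to $-\infty$. A score-based e-process is valid on the extended space, so Lemma~\ref{lem:repair} gives \eqref{eq:block}.

\paragraph{Part (a).}
Fix $h$ and $d$, write $\varphi_\mu$ for the function associated with $\nu_\mu$, and let $\rho_d=\E[Y\varphi_0(Y)]/(\sigma\sqrt d)>0$. Since $|\varphi_\mu|\le d$, we have, uniformly in $\mu$ as $x\to0$,
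\[
\E[\varphi_\mu(Y-x)]=\E\big[\varphi_\mu(Y)e^{-xY-x^2/2}\big]=d\mu-x\,\E[Y\varphi_\mu(Y)]+O(dx^2).
\]
Weak convergence gives $\varphi_\mu\to\varphi_0$ almost everywhere, so $\E[Y\varphi_\mu(Y)]\to\rho_d\sigma\sqrt d$. For any $\varepsilon>0$ and all small $\mu$, we may therefore use $x=(1+\varepsilon)\mu\sqrt d/(\rho_d\sigma)$ in \eqref{eq:block}. This proves the upper bound with
\[
\kappa_h(\nu_0)=\min_{d\le h:\ A>0}\frac{L_h^2}{\rho_d^2A^2}.
\]
The choice $d=1$ gives $\kappa_h(\nu_0)\le\rho(\nu_0)^{-2}$. For fixed $d$, \eqref{eq:landau} gives $A/L_h\to1$, so $\limsup_{h\to\infty}\kappa_h(\nu_0)\le\rho_d^{-2}$. As $d\to\infty$, the central limit theorem gives $\varphi_0(Y)/(\sigma\sqrt d)\to Y$ almost surely. Both sides have second moment one, so the convergence also holds in $L^2$, and $\rho_d\to1$. Since $\kappa_h(\nu_0)\ge1$, we conclude that $\kappa_h(\nu_0)\to1$.

\paragraph{Part (b).}
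Take $d=1$. Then $\varphi(y)=\mathrm{sign}(y+x_0)$, where $x_0=\Phi^{-1}((1+\mu)/2)\le2\mu$ and $\Phi$ is the standard normal distribution function. Letting $x\downarrow x_0$ in \eqref{eq:block} gives $g_h(\nu)\le2\mu^2/L_h^2$.

For a second bound, let $\eta$ be an independent random time with $P(\eta>t)=(1+\mu)^{-1-t/h}$ for $t\ge1$. Let the scores be IID with law $\nu$ before time $\eta$ and equal to $-1$ from then on. Let $\F_t$ record the scores and the indicators $\mathbf 1\{\eta\le i\}$ up to time $t$. Given $\F_{t-h}$, the probability that $\eta>t$ is at most $1/(1+\mu)$. Hence $\delta_t\le0$, and $P\in\Hstr$.

Any score-based e-process $(\e'_t)$ therefore has expectation at most $(1+\mu)^{1+t/h}$ at time $t$ under IID sampling from $\nu$. Markov's inequality and the Borel--Cantelli lemma give $g_h(\nu)\le\mu/h$. The minimum of the two bounds has order $\mu^2/(\log^2(eh)+h\mu)$. \qed

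\subsection{Proof of Proposition~\ref{prop:strong} and the rate of splitting}\label{pf:strong}

Let $x_i=W_i/W_{i-1}-1$, so that $x_i=0$ for $i\le0$. The recursion reads
\[
x_i=\lambda D_iy_i,\qquad y_i=\prod_{j=1}^{h-1}(1+x_{i-j})^{-1}.
\]
Since $(1-2\lambda)^{h-1}\ge1/2$, induction gives $0<y_i\le2$ and $|x_i|\le2\lambda$. In particular, $W_t>0$ and $W_{t+h-1}\ge W_t/2$. For a bounded stopping time $\tau$,
\[
W_{\tau+h-1}=1+\sum_{i\ge1}\lambda W_{i-h}\mathbf 1\{\tau>i-h\}\,D_i .
\]
The coefficient of $D_i$ is nonnegative and $\F_{i-h}$-measurable. So $\E_P[W_\tau/2]\le\E_P[W_{\tau+h-1}]\le1$ for $P\in\Hstr$.

Next, $y_i=1+O(\lambda h)$, and so $x_i=\lambda D_i+O(\lambda^2h)$. Substituting this back gives $y_i=1-\lambda\sum_{j=1}^{h-1}D_{i-j}+O(\lambda^2h^2)$. Hence
\[
\log(1+x_i)=\lambda D_i-\frac{\lambda^2}{2}D_i^2-\lambda^2D_i\sum_{j=1}^{h-1}D_{i-j}+O(\lambda^3h^2),
\]
and summing over $i$ gives \eqref{eq:HH}. For IID scores with law $\nu_\mu$ and variance $\sigma_\mu^2$, the double sum in \eqref{eq:HH} divided by $t$ tends to $\sigma_\mu^2+(2h-1)\mu^2$. Restricting the mixture to $\lambda$ near $\mu/\sigma^2$ shows that its growth rate is at least $(1-o(1))\,\mu^2/(2\sigma^2)$.

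For the converse, let $\nu'(dx)=\{1-\mu(x-\mu)/\sigma_\mu^2\}\,\nu_\mu(dx)$. For small $\mu$, this is a probability law with mean zero, and $\mathrm{KL}(\nu_\mu\|\nu')=(1+o(1))\,\mu^2/(2\sigma^2)$. IID sampling from $\nu'$ belongs to all three nulls. Under $\nu_\mu$, an e-value divided by the likelihood ratio of the scores that it uses has expectation at most one. Markov's inequality and the Borel--Cantelli lemma then bound the growth rate of any score-based e-process by $\mathrm{KL}(\nu_\mu\|\nu')$. This proves the proposition.

The same argument bounds the growth rate by $\mathrm{KL}(\nu_\mu\|\nu')/h$ for an e-process computed from a single offset. This bound is preserved by running maxima, by adjusters (which never exceed their argument), and by averaging over the $h$ offsets. This is the rate for splitting quoted in Section~\ref{sec:example}. \qed

\end{document}
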